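# TOPOLOGICAL LOWER BOUNDS FOR LEAVING A LOCAL HILL

Claude

*Autonomous unpublished manuscript*

This paper concerns the maximization of a polynomial $P$ with positive coefficients on a product $X$ of simplices. Baum and Eagon [2] proved that their transformation $\mathscr T_P$ never lowers $P$. Baum and Sell [3] proved that it increases $P$ homotopically, and deduced that its iterates stay on the "local hill" where they begin. For global maximization this is a defect. We ask how far the defect can be removed by other constructions that, like $\mathscr T_P$, vary continuously with the coefficients of $P$.

In § 2 we consider an arbitrary *growth rule*, that is, an update $\sigma_P(x)$ which is continuous in $(P,x)$ and never lowers $P$. In §§ 3–5 we allow a method to form $K$ continuous *candidates*, good or bad, and then choose among them. A *trap* is a strict local maximum $z$ of some $P$ at which every candidate is either $z$ itself or a worse point. Its *height* is $P(z)/\max P$. Our main results are as follows.

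THEOREM. *Let $X$ be a product of $k$ simplices, of total dimension $D$. Let $d\ge2$, and let $\mathscr P_d$ be the class of homogeneous polynomials of degree $d$ with all coefficients positive.*

(A) *Every growth rule defined on all of $\mathscr P_d$ increases each $P$ homotopically. In particular, it maps every component of every set $\{P>a\}$ into itself.*

(B) *Let $\kappa$ be the least $K$ such that, for each $\varepsilon>0$, some $K$ continuous candidates on $\mathscr P_d$ have no trap of height below $1-\varepsilon$. For fixed $d$,*
$$\kappa=\bigl(1+O(D^{-1/2})\bigr)\,D^d/d!\,.$$

(C) *Let $k\ge2$ and let each simplex have $q\ge2$ vertices. Any $K$ continuous candidates on the class of multilinear polynomials with positive coefficients have a trap of height less than*
$$2kK/q^{k-1}.$$
*For $K\le q^{k-1}$ this is best possible to within a factor $4k$.*

Thus polynomially many candidates leave traps that are exponentially low in $k$. We show that this remains true if polynomially many exact line searches are allowed. The proof, given in § 6, rests on the topological Tverberg theorem. The candidates may use all the coefficients of $P$ and any amount of computation. They must be deterministic and continuous, however, and we claim nothing about random or discontinuous ones.

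The closest earlier results known to us concern methods of a prescribed form. Jacobson and Fessler [8] prove confinement to a basin for majorize-minimize algorithms whose surrogates have connected level sets. Jin et al. [9] exhibit very bad local maxima for EM and gradient methods in Gaussian mixtures. Here nothing is assumed about how the update is produced. The idea of counting continuous branches by topology is due to Smale [10], for root finding. Related uses of topology occur in nonlinear approximation [5] and in list replicability [4], and deforming the instance to defeat a stable algorithm is the basis of the overlap gap method [7].

**2. Growth rules.** Fix integers $q_1,\dots,q_k\ge2$ and put
$$X=\Bigl\{(x_{ij}):x_{ij}\ge0,\ \sum_{j=1}^{q_i}x_{ij}=1\Bigr\},\qquad D=\sum_i(q_i-1).$$
Let $M$ be the part of $X$ where all coordinates are positive. Neighborhoods and maxima are taken relative to $X$. The form $L(x)=k^{-1}\sum x_{ij}$ equals $1$ on $X$, and $L^d\in\mathscr P_d$. Throughout, $d\ge2$.

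DEFINITION. A *growth rule* is a continuous mapping $(P,x)\mapsto\sigma_P(x)$ of $\mathscr P_d\times X$ into $X$ such that $P(\sigma_P(x))\ge P(x)$. As in [3], $\sigma_P$ *increases $P$ homotopically* if it is joined to the identity by a homotopy $S_t$ with $P(S_t(x))\ge P(x)$ for all $t$ and $x$.

The theorem of [2] says that
$$\mathscr T_P(x)_{ij}=x_{ij}\frac{\partial P}{\partial x_{ij}}\Big/\sum_{l}x_{il}\frac{\partial P}{\partial x_{il}}$$
is a growth rule, and that the growth is strict unless $\mathscr T_P(x)=x$. Theorem 5 of [3] gives a homotopy for a general growth transformation, but only near an isolated maximum and on the assumption that such maxima are fixed. For a growth rule neither restriction is needed.

THEOREM 1. *Let $\sigma$ be a growth rule and $P\in\mathscr P_d$. Then $\sigma_P$ increases $P$ homotopically. The homotopy can be chosen so that*
$$P(S_t(x))>P(x)\quad\text{whenever } t<1\text{ and }S_t(x)\ne x. \tag{1}$$

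*Proof.* For $x\in X$ define
$$H_x(y)=C\,L(y)^d-L(y)^{d-2}\sum_{i,j}\bigl(y_{ij}-x_{ij}L(y)\bigr)^2,$$
with $C$ so large that every $H_x$ lies in $\mathscr P_d$. On $X$ we have $H_x(y)=C-|y-x|^2$. Since $\mathscr P_d$ is convex, we may put
$$S_t(x)=\sigma_{tP+(1-t)H_x}(x),\qquad 0\le t\le1. \tag{2}$$
This is continuous in $(t,x)$, and $S_1=\sigma_P$. For $y=S_t(x)$, the growth inequality reads
$$t\,\bigl(P(y)-P(x)\bigr)\ \ge\ (1-t)\,|y-x|^2 .$$
At $t=0$ it gives $y=x$. For $t>0$ it gives $P(y)\ge P(x)$ and (1).

COROLLARY. *The mapping $\sigma_P$ carries each component of $\{P>a\}$ into itself, and it fixes every strict local maximum of $P$.*

Indeed, $t\mapsto S_t(x)$ is a path from $x$ in the set $\{P\ge P(x)\}$, and a strict local maximum $x$ is an isolated point of that set. This proves (A).

The device of changing the polynomial was suggested by [3, § 5], where $P$ is multiplied by powers of the constraints. If $k=1$ and $\sigma=\mathscr T$, then (2) becomes
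$$S_t(x)=\frac{tP(x)\,\mathscr T_P(x)+(1-t)C\,x}{tP(x)+(1-t)C},$$
so in this case Theorem 1 returns the segment inequality of Baum and Sell.

The argument also applies to rules that are defined only for likelihoods. Let $\mu_\omega$ be a family of strictly positive distributions on a finite set, and let $\ell_w(\omega)=\sum_a w_a\log\mu_\omega(a)$, where $w$ ranges over all strictly positive distributions. Suppose an update $\sigma_w(\omega)$ is continuous in $w$ and never lowers $\ell_w$. Replace $w$ by $tw+(1-t)\mu_\omega$, and use the Kullback–Leibler divergence in place of $|y-x|^2$. We obtain a path in $\{\ell_w\ge\ell_w(\omega)\}$ that ends at $\sigma_w(\omega)$ and begins at a parameter with the same distribution as $\omega$.

A growth rule is also unable to move a nondegenerate saddle or minimum.

THEOREM 2. *If $z\in M$ is a nondegenerate critical point of $P\in\mathscr P_d$ on $M$, then $\sigma_P(z)=z$ for every growth rule $\sigma$.*

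*Proof.* Suppose not, and choose $\tau<1$ with $S_\tau(z)\ne z$. Let $A=\{P\ge P(z)\}$. By (1), for $t\le\tau$ the mapping $S_t$ preserves both $A$ and $A\setminus\{z\}$, and $S_\tau$ sends all of $A$ into $A\setminus\{z\}$. Hence the homology of the pair $(A,A\setminus\{z\})$ vanishes. But by excision and the Morse lemma it is infinite cyclic in the dimension equal to the number of positive eigenvalues of the Hessian.

The next result shows that, at a noncritical point, staying on the hill is essentially the only restriction on a growth rule.

THEOREM 3. *Let $x\in M$ be a noncritical point of $P\in\mathscr P_d$, and let $U$ be the component of $\{P>P(x)\}$ that has $x$ in its closure. As $\sigma$ ranges over all growth rules, the set of points $\sigma_P(x)$ contains $U$ and is contained in $\bar U$.*

*Proof.* There is exactly one such component, by the implicit function theorem. If $\sigma_P(x)\neq x$, let $t_0$ be the last time at which $S_t(x)=x$. By (1), $S_t(x)\in U$ for $t_0<t<1$. Thus $\sigma_P(x)\in\bar U$. In particular $\mathscr T_P(x)\in U$, since the growth there is strict.

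Given $y\in U$, take a path $\gamma:[0,1]\to U$ from $\mathscr T_P(x)$ to $y$. For $(Q,x')$ in a small neighborhood $\mathscr N$ of $(P,x)$, we have $Q>Q(x')$ on $\gamma$ and on the segment from $\mathscr T_Q(x')$ to $\mathscr T_P(x)$. Choose a continuous function $\varphi(Q,x')$ with values in $[0,2]$, equal to $2$ at $(P,x)$ and to $0$ outside $\mathscr N$. Put
$$\sigma_Q(x')=\begin{cases}(1-\varphi)\mathscr T_Q(x')+\varphi\,\mathscr T_P(x),&\varphi\le1,\\ \gamma(\varphi-1),&\varphi\ge1.\end{cases}$$
This is a growth rule, and $\sigma_P(x)=y$.

**3. Several candidates and the number $\kappa$.** The usual way to get around Theorem 1 is to compute several trial points and compare them. We now count how many are needed.

When $k\ge2$ and all $q_i=q$, write $x^v=x_{1v_1}\cdots x_{kv_k}$ for a word $v\in\{1,\dots,q\}^k$. Let $\mathscr L$ be the class of multilinear polynomials $\sum c_vx^v$ with all $c_v>0$. Note that $\sum_v x^v=1$ on $X$. Below, $\mathscr C$ denotes either $\mathscr P_d$ or $\mathscr L$.

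DEFINITION. A *$K$-scheme* on $\mathscr C$ consists of $K\ge1$ continuous mappings $s_l:\mathscr C\times X\to X$. The points $s_l(P,x)$ are its *candidates* at $(P,x)$. More generally, a *$(K,p)$-scheme* consists of $K$ groups of $p+1$ such mappings, and its candidates are all the points of the $K$ corresponding convex hulls.

A pair $(P,z)$ is a *trap* if $z$ is a strict local maximum of $P$ and every candidate $y\ne z$ at $(P,z)$ has $P(y)<P(z)$. We put
$$\rho(\mathscr C,K)=\sup_{K\text{-schemes}}\ \inf_{\text{traps }(P,z)}\frac{P(z)}{\max P},$$
and we let $\kappa(\mathscr C)$ be the least $K$ with $\rho(\mathscr C,K)=1$.

For example, the endpoints of $K$ runs of $\mathscr T_P$, of any fixed lengths and from continuously chosen starting points, form a $K$-scheme. Exact search along $K$ continuously chosen segments is covered by $p=1$. We first check that traps do confine the iterates, and that this survives perturbation.

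THEOREM 4. *Let $(P,z)$ be a trap of a $(K,p)$-scheme, and let $B$ be a closed ball about $z$ on which $z$ is the only maximizer of $P$. For every $Q\in\mathscr C$ near $P$ there is a neighborhood $V_Q\subset B$ of $z$ with the following property. If $x\in V_Q$, and $y$ is a candidate at $(Q,x)$ with $Q(y)\ge Q(x)$, then $y\in V_Q$.*

*Proof.* The candidates at $(P,z)$ that lie outside the open ball of half the radius form a compact set. On it $P<a$, for some $a<P(z)$. By continuity there is an open ball $B'\subset B$ about $z$ such that, for $x\in B'$ and $Q$ near $P$, every candidate at $(Q,x)$ lies in $B$ or in $\{Q<a\}$. Raise $a$, keeping $a<P(z)$, so that $P<a$ on $B\setminus B'$. For $Q$ near $P$, the set $V_Q=\{x\in B:Q(x)>a\}$ then contains $z$, lies in $B'$, and has the required property.

The following bounds imply (B).

THEOREM 5. *Let $g=\lceil\sqrt D\,\rceil$ and suppose that $D\ge dg$. Then*
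$$\frac{(D-dg)^d}{d!}\ \le\ \kappa(\mathscr P_d)\ \le\ \binom{D+d}{d}.$$

*Proof.* For the upper bound we use the shifted cubes of dimension theory. Let $N=\binom{D+d}{d}$, and fix $b\in X$ and $\varepsilon>0$. The polynomial functions $f$ on $X$ of degree at most $d$ with $f(b)=1$ form an affine space of dimension $N-1$. Identify it with $R^{N-1}$, on a scale such that two functions in a common unit cube differ by at most $\varepsilon/2$ on $X$.

For $l=1,\dots,N$, tile the space by the unit cubes whose walls lie at the coordinate values $l/N+\mathbb Z$. For each cube $\Gamma$ choose a global maximizer $y_\Gamma$ of the function at its center. If $f=P/P(b)$ lies in the cube $\Gamma$ of the $l$th tiling, at distance $e$ from its walls, set
$$s_l(P,x)=b+\min(1,2Ne)\,(y_\Gamma-b).$$
This is continuous, since it equals $b$ on the walls. Each of the $N-1$ coordinates of $f$ is at distance less than $1/(2N)$ from $l/N+\mathbb Z$ for at most one $l$. So for some $l$ we have $s_l=y_\Gamma$, and
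$$f(s_l)\ge\max f-\varepsilon\ge(1-\varepsilon)\max f.$$
Every trap therefore has height at least $1-\varepsilon$.

For the lower bound, divide the variables of the $i$th simplex into $b_i=\lceil q_i/g\rceil$ nonempty groups of size at most $g$. Let
$$W(x)=\sum_i\sum_{G}\Bigl[\Bigl(\sum_{j\in G}x_{ij}-\frac1{b_i}\Bigr)^2+\sum_{j,j'\in G,\ j<j'}x_{ij}x_{ij'}\Bigr],$$
where $G$ runs through the groups of the $i$th simplex. Then $W\ge0$ on $X$. Its zeros are obtained by selecting one variable in each group, giving it the value $1/b_i$, and setting the others equal to $0$.

Fix one zero $z_0$, and call the variables it does not select *free*. Since $b_i-1\le(q_i-1)/g$, the number of free variables is
$$D-\sum_i(b_i-1)\ \ge\ D-D/g\ \ge\ D-g.$$
Let $f_1,\dots,f_m$ be the products of $d$ free variables from $d$ different groups. Choosing the factors one at a time gives $m\ge(D-dg)^d/d!$.

Consider the zero of $W$ that selects the factors of $f_j$ and agrees with $z_0$ in all other groups. There $f_j$ is the only one of these products that does not vanish. So the products are linearly independent on the zeros of $W$. Near $z_0$ the selected variables exceed $1/(2b_i)$, so each free variable is at most $2b_iW$, and hence $f_j=O(W)$. The lemma below, with $E=|x-z_0|^2$, now gives $\kappa(\mathscr P_d)\ge m$. (Terms of degree less than $d$ are multiplied by powers of $L$.)

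LEMMA. *Let $W,E,f_1,\dots,f_m$ belong to the linear span of $\mathscr C$ and be nonnegative on $X$. Assume that*

(i) *the zero set $Z$ of $W$ in $X$ is finite;*

(ii) *$E$ vanishes at a point $z_0\in Z$ and nowhere else in $X$;*

(iii) *the $f_j$ are linearly independent on $Z$, and $f_j=O(W)$ near $z_0$.*

*Then $\rho(\mathscr C,K)<1$ for $K<m$.*

Nonnegative polynomials with many independent zeros are used in a similar way to bound Carathéodory numbers, cf. [6].

*Proof.* The vectors $a_z=(f_1(z),\dots,f_m(z))$, $z\in Z$, are nonnegative and span $R^m$. Their combinations with positive weights fill an open set. We can therefore choose $a=\sum t_za_z$, with all $t_z>0$, lying in no subspace spanned by fewer than $m$ of the $a_z$. For $u$ in the closed unit ball of the hyperplane $a^\perp$, put
$$F_u=\sum_j(u_j+1-|u|)\,f_j .$$
The sum $\sum t_zF_u(z)$ is positive if $|u|<1$. If $|u|=1$ it is zero, but $F_u$ does not vanish identically on $Z$. In either case $F_u$ is positive somewhere on $Z$. By compactness there is an $\eta>0$ such that
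$$\max_Z\,(F_u-2\eta E)\ge\eta\quad\text{for all }u. \tag{3}$$

Choose disjoint open neighborhoods $V_z$ of the points of $Z$ so that, uniformly in $u$, we have $|F_u|=O(W)$ on $V_{z_0}$, and $|F_u-F_u(z)|\le\eta E$ on $V_z$ for $z\ne z_0$. Then choose $\delta>0$ so that $\delta|F_u|\le W$, for all $u$, both on $V_{z_0}$ and outside $\bigcup V_z$. The function
$$G_u=\delta(F_u-\eta E)-W$$
has the property that
$$G_u(y)>0\quad\text{implies}\quad y\in V_z\ \text{ for some } z\ne z_0\text{ with }F_u(z)>0. \tag{4}$$

The class $\mathscr C$ is open in its span and contains a polynomial equal to $1$ on $X$. So for a small $\lambda>0$ there is a continuous family $P_u\in\mathscr C$ with
$$P_u=1+\lambda\,(G_u-\delta\eta E)\quad\text{on }X.$$
We have $P_u(z_0)=1$, and $z_0$ is a strict local maximum because $G_u\le0$ on $V_{z_0}$. By (3), $\max P_u\ge1+\lambda\delta\eta$. None of these choices depends on a scheme. It therefore suffices to show that a $K$-scheme for which no $(P_u,z_0)$ is a trap has $K\ge m$.

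Write $y_l=s_l(P_u,z_0)$. For each $u$, some $y_l\neq z_0$ has $P_u(y_l)\ge1$, and hence $G_u(y_l)>0$. Define
$$\Phi(u)=\sum_{l=1}^K\ \sum_{z:\ y_l\in V_z}\max\{G_u(y_l),0\}\;a_z .$$
This is continuous, because by (4) the weights vanish on the boundaries of the $V_z$. It is a combination of at most $K$ of the $a_z$. It is never zero, since the $a_z$ are nonnegative and $F_u(z)>0$ forces $a_z\ne0$.

When $|u|=1$ we have $u\cdot a_z=F_u(z)$, and so $u\cdot\Phi(u)>0$. By Brouwer's theorem, the orthogonal projection of $\Phi$ to $a^\perp$ vanishes at some $u$. There $\Phi(u)$ is a nonzero multiple of $a$. The choice of $a$ gives $K\ge m$.

**4. Two examples on the triangle.** Let $k=1$, $q_1=3$ and $z=(1,0,0)$. We first put a parameter into the example of [3, § 4]:
$$P_a=L^2+ax_1^2+4x_2x_3,\qquad a>0.$$
The point $z$ is always a strict local maximum. For $a<1$ the global maximum is at $(0,\frac12,\frac12)$. The constant mapping to this point never lowers $P_a$, and it leaves the hill of $z$. Thus Theorem 1 is false for a single polynomial, and also for the restricted family $0<a<1$.

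For $a>1$, however, $z$ is the only global maximum and has to be fixed. For a growth rule, the set of $a>0$ at which $z$ is fixed is both open and closed. This is why the constant mapping is not part of any growth rule.

Our second example explains the $\varepsilon$ in (B): on the triangle, *every $K$-scheme on $\mathscr P_2$ has a trap of height less than $1$.* Let
$$P=L^2+x_1^2+(x_2+x_3)^2 .$$
Its maximum value $2$ is attained at $z$ and along the edge $x_1=0$. Choose a point $y$ of this edge that is not a candidate at $(P,z)$, and let
$$G=\eta\,(x_2+x_3)^2-(y_3x_2-y_2x_3)^2 ,$$
where $\eta>0$ is so small that $G<0$ at all the candidates on the edge.

Now replace $P$ by $P+\delta G$, with $\delta>0$ small. The point $z$ is the only maximizer on $\{x_1\ge\frac12\}$, and candidates that were equal to $z$ remain in this set. Candidates that had value below $2$ still do. Candidates that were on the edge remain in $\{G<0\}$, and so have value below $2$. Hence $(P+\delta G,z)$ is a trap, although the value at $y$ is $2+\delta\eta$.

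**5. Multilinear polynomials and low traps.** The traps found in § 3 may be nearly as high as the global maximum. We now show that with fewer candidates there are very low ones. In this section and the next, $k\ge2$ and all $q_i=q$.

THEOREM 6. *Let*
$$\beta=2(p+1)\binom{k+p}{p}\frac{kK}{q^{k-1}} .$$
*Every $(K,p)$-scheme on $\mathscr L$, or on $\mathscr P_d$ with $d\ge k$, has a trap of height less than $\beta$. It also has a trap of height less than $2\beta$ whose polynomial is, on $X$, a constant plus at most $4(p+1)kqK$ monomials.*

We postpone the proof to § 6. For $p=1$ the theorem says that $K$ exact line searches leave a trap of height less than $4k(k+1)K/q^{k-1}$. For $p=0$ it is nearly sharp.

THEOREM 7. *For $1\le K\le q^{k-1}$,*
$$\frac{K}{2q^{k-1}}\ \le\ \rho(\mathscr L,K)\ \le\ \frac{2kK}{q^{k-1}} .$$
*Moreover, $\kappa(\mathscr L)=q^{k-1}-1$.*

*Proof.* The upper bound for $\rho$ is Theorem 6. For the lower bound, call a set of words of length $k-1$ a *box* if it is a product of nonempty sets of letters. To each box we attach a candidate. In each of the first $k-1$ simplices, take the uniform distribution on the corresponding set of letters. Then $P$ becomes a linear form $\sum\gamma_jx_{kj}$, where $\gamma_j$ is the average of $c_{(v,j)}$ over $v$ in the box. In the last simplex take $x_{kj}$ proportional to $\gamma_j^h$, where $h$ is a large constant. This candidate is continuous in $P$. By the inequality of power means, its value is
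$$\sum\gamma_j^{h+1}\Big/\sum\gamma_j^h\ \ge\ q^{-1/h}\max_j\gamma_j .$$
Now $\max P=\max c_v$. So a partition into at most $K$ boxes, each of size at most $R$, gives a scheme with a candidate of value at least $q^{-1/h}\max P/R$. Letting $h\to\infty$, we get $\rho(\mathscr L,K)\ge1/R$.

If $K=q^{k-1}$ we take $R=1$. Otherwise write $aq^j\le K<(a+1)q^j$ with integers $1\le a\le q-1$ and $0\le j\le k-2$. Fix the first $j$ letters, divide the possible values of the next letter into $a$ nearly equal parts, and leave the remaining letters unrestricted. Then $R=\lceil q/a\rceil q^{k-2-j}$, and $RK\le2q^{k-1}$ because
$$(a+1)\lceil q/a\rceil\ \le\ q+a+\frac{q-1}{a}\ \le\ 2q .$$

We turn to $\kappa$. A strict local maximum of $P\in\mathscr L$ is a vertex of $X$, corresponding to a word $v$, and $c_v$ exceeds the coefficient of each word that differs from $v$ in one place. Let $s_l^v(P)$ be the candidates attached to the $q^{k-1}-1$ one-word boxes other than $(v_1,\dots,v_{k-1})$, and put
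$$s_l(P,x)=\sum_vx^v\,s^v_l(P).$$
At a strict local maximum that is not global, one of these candidates has value at least $q^{-1/h}\max P$. Hence $\kappa(\mathscr L)\le q^{k-1}-1$.

For the reverse inequality let $o=(1,\dots,1)$, and let $Y$ be the set of words with $\sum v_i\equiv k \pmod q$. It contains $o$, it has $q^{k-1}$ elements, and no two of them differ in exactly one place. The zeros of $W=\sum_{v\notin Y}x^v$ are therefore precisely the vertices corresponding to $Y$. Let $z_0$ be the vertex of $o$. Near $z_0$, each $x_{ij}$ with $j\ne1$ is at most $2^{k-1}W$. The lemma applies with $E=1-x^o$ and the functions $x^v$, $v\in Y\setminus\{o\}$, and it gives $\kappa(\mathscr L)\ge q^{k-1}-1$.

Theorems 6 and 7 contain (C). The candidates used for the lower bound on $\rho$ ignore $P$ in all but one simplex. In the worst case, therefore, arbitrary continuous use of the coefficients improves on these almost blind guesses by a factor of at most $4k$. We do not know whether this factor can be replaced by a constant.

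**6. Proof of Theorem 6.** We use the topological Tverberg theorem, proved for primes in [1] and for prime powers by Özaydin (unpublished) and Volovikov [11]:

*If $r$ is a prime power and $\Delta$ is a simplex of dimension at least $(r-1)(n+1)$, then every continuous mapping $\Delta\to R^n$ takes a common value at $r$ points that lie in pairwise disjoint faces.*

Let $o=(1,\dots,1)$, and let $z$ be the corresponding vertex of $X$. The function $1+x^o$ gives a trap of height $1$ for every scheme, so we may assume $\beta\le1$.

Let $A$ be the set of words that differ from $o$ in at least two places. Then $|A|=q^k-D-1\ge1$, where $D=k(q-1)$. Put
$$B=\binom{k+p}{p},\qquad J=K\bigl((p+1)D+1\bigr),$$
and let $r$ be the largest power of $2$ with $(r-1)J\le|A|-1$. Since $D+1\le J\le K(p+1)(kq-1)$ and $q^k\ge kq$, we have
$$2r>\frac{|A|-1+J}{J}\ge\frac{q^k-1}{K(p+1)(kq-1)}\ge\frac{q^{k-1}}{K(p+1)k}. \tag{5}$$
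Thus $\theta=B/r$ is less than $\beta$, and in particular $r\ge2$. Choose $\theta'>\theta$ and $\varepsilon>0$ with $\theta'+\varepsilon<\beta$.

Let $\Delta$ be the simplex of probability vectors on $A$. For $c\in\Delta$ define
$$F_c(x)=\frac{1}{\max_v c_v}\sum_{v\in A}c_v\,x^v,\qquad P_c=\varepsilon+\theta'x^o+F_c .$$
In $\mathscr L$ we represent the constant by $\varepsilon\sum_v x^v$. In $\mathscr P_d$ we represent it by $\varepsilon L^d$ and multiply the other terms by $L^{d-k}$. Either way $P_c$ depends continuously on $c$, and
$$P_c(x)-P_c(z)=F_c(x)-\theta'(1-x^o). \tag{6}$$
If $e=\max_i(1-x_{i1})$, then $1-x^o\ge e$, while $F_c(x)\le|A|e^2$. So $z$ is a strict local maximum of $P_c$. Also $P_c(z)=\theta'+\varepsilon<\beta$ and $\max P_c\ge1$. It remains to find a $c$ for which $(P_c,z)$ is a trap.

Suppose there is none. Let $\Sigma_1(c),\dots,\Sigma_K(c)$ be the convex hulls that make up the candidates at $(P_c,z)$. Put
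$$w_l(c)=\max\Bigl\{0,\ \max_{y\in\Sigma_l(c)}\bigl[F_c(y)-\theta(1-y^o)\bigr]\Bigr\}.$$
These functions are continuous. For each $c$, some candidate $y\ne z$ has $P_c(y)\ge P_c(z)$. Since $\theta'>\theta$, it follows from (6) that $\sum_lw_l(c)>0$.

Let $\Psi(c)$ be the list of the $K(p+1)$ points that generate the hulls, followed by the probability vector proportional to $(w_1(c),\dots,w_K(c))$. Then $\Psi$ is a continuous mapping of $\Delta$ into an affine space of dimension
$$K(p+1)D+K-1=J-1 .$$
By the Tverberg theorem there are points $c^{(1)},\dots,c^{(r)}$, with pairwise disjoint supports $A_1,\dots,A_r$, at which $\Psi$ takes the same value. They give the same hulls, and there is a single index $l$ with $w_l(c^{(i)})>0$ for every $i$. Hence one hull $\Sigma$ contains points $y_1,\dots,y_r$ such that
$$\sum_{v\in A_i}y_i^v\ \ge\ F_{c^{(i)}}(y_i)\ >\ \theta\,(1-y_i^o). \tag{7}$$
No $y_i$ equals $z$, because all the members of (7) vanish at $z$. We may therefore form the $r\times r$ matrix
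$$\Pi_{ij}=\frac{1}{1-y_i^o}\sum_{v\in A_j}y_i^v .$$
By (7), its trace exceeds $r\theta=B$.

On the other hand, the sets $A_j$ are disjoint and omit $o$. So $\Pi$ is nonnegative with row sums at most $1$, and its eigenvalues have modulus at most $1$. Next, write $y\in\Sigma$ as a convex combination of the $p+1$ generating points. The vector $(y^v)_v$ is a homogeneous polynomial of degree $k$ in the $p+1$ weights, so it lies in a fixed linear space of dimension at most $B$. The rows of $\Pi$ are multiples of the images of such vectors under one linear mapping. Thus $\Pi$ has rank at most $B$, and its trace is at most $B$. This contradiction proves the first assertion.

For the second assertion we may assume $2\beta\le1$. Take $\theta=2B/r$, and choose $\theta'>\theta$ and $\varepsilon>0$ with $\theta'+\varepsilon<2\beta$. Suppose that no $c$ with at most $4J$ nonzero entries gives a trap. Then $\Psi$ is defined and continuous on the closed set of such $c$. Extend it to $\Delta$ by Tietze's theorem, and apply the Tverberg theorem as before.

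By (5), $|A|<2rJ$. So more than $r/2$ of the disjoint supports have at most $4J$ elements. Using only these, we obtain a matrix $\Pi$ whose trace exceeds $r\theta/2=B$, which is again impossible. Hence some $c$ with at most $4J$ nonzero entries gives a trap. Apart from the constant, its polynomial has at most $4J+1\le4(p+1)kqK$ monomials, as required.
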